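# TIGHTNESS BEYOND THE STANDARD SEMIDEFINITE RELAXATION FOR QUATERNION-BASED ROTATION SYNCHRONIZATION WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quaternion-based rotation synchronization recovers $n$ unit quaternions from their pairwise ratios. We consider the model in which every pair is observed in additive quaternion normal noise of level $\sigma$. Chen, Zhao, Cui and So showed that the standard semidefinite relaxation (Q-SDP) of the maximum likelihood problem (Q-QP) is tight for $\sigma\le n^{1/4}/16$, and asked whether this order is optimal. We prove three results, each holding with probability tending to one for any fixed $\eta>0$. First, Q-SDP is tight for $\sigma^2\le(2-\eta)n/\log n$ and is not tight for $(2+\eta)n/\log n\le\sigma^2\le n/5$. Second, a relaxation built from polynomial-size semidefinite feasibility problems remains tight for $\sigma^2\le(8-\eta)n/\log n$. Third, every second-order critical point of Q-QP is globally optimal for $\sigma\le\sqrt n/4$. For second-order critical points of nearly maximal value, this extends to $\sigma\le0.82\sqrt n$.

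***Index Terms***— Rotation synchronization, Unit quaternions, Semidefinite relaxation, Sum of squares, Tightness

## 1. INTRODUCTION

Rotation synchronization turns noisy relative orientations into consistent absolute ones, a basic step in computer vision and robotics [2]. With unit quaternions and Gaussian noise, the maximum likelihood estimate (MLE) solves a non-convex quadratic program. We ask how much noise can be tolerated before the MLE can no longer be certified, or found by local search.

One line of work uses semidefinite relaxation. For planar rotations, Bandeira et al. [3] proved tightness for $\sigma=O(n^{1/4})$. Zhong and Boumal [4] reached $\sigma\le c\sqrt{n/\log n}$ for a small constant $c$, and Ling [5] obtained this order for orthogonal groups of fixed dimension. For quaternions, Chen et al. [1, Theorem 4.4] treat $\sigma\le n^{1/4}/16$. In that range, a second-order critical point whose value is at least that of the ground truth is globally optimal and gives the unique solution of the relaxation.

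A second line analyzes the non-convex problem or its low-rank factorizations [6, 7, 8], recently including random initialization [9]. These results establish optimality through the dual certificate of the standard relaxation, so they cannot go beyond its threshold. In contrast, physics calculations for vector spin glasses in a random field predict a stable phase at constant signal-to-noise ratio when the spins have more than two components [10, 11].

**Our Contributions.** We strengthen both conclusions of [1, Theorem 4.4], in the same model and with probability tending to one.

- The standard relaxation loses tightness at $\sigma\sim\sqrt{2n/\log n}$, and we prove its failure from there up to $\sigma^2=n/5$. This answers the question in [1].
- Our main result is that a moment relaxation of constant degree stays tight up to $(1-\eta)\sqrt{8n/\log n}$, which is asymptotically twice that noise level.
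- Under the hypothesis on the objective value used in [1], second-order critical points are globally optimal for $\sigma^2\le n/5$. That hypothesis is unnecessary for $\sigma\le\sqrt n/4$.

Several ideas come from earlier work. Gaussian comparison after conditioning was used for $\mathbb Z_2$ synchronization in [12, 13], and [12] combines it with the Kac–Rice formula. Our condition $R<1$ below is the de Almeida–Thouless condition of [10, 11]. The martingale in Lemma 5.2 is related to the random characteristics of [14]. Lemma 5.4 adapts the Schatten-norm certificates of Diakonikolas et al. [15] and the separator bounds for graph matrices [16].

## 2. PROBLEM FORMULATION

**Quaternion.** Let $\mathbb Q$ denote the quaternions and $\mathbb U$ the unit quaternions. We identify $\mathbb Q^n$ with $\mathbb R^{4n}$ through $\langle u,v\rangle=\mathrm{Re}\,u^*v$. A standard quaternion normal variable $g$ has law $N(0,I_4/4)$ and density $\varphi(g)=(2/\pi)^2e^{-2|g|^2}$. We write $\hat u=u/|u|$, with $\hat0=1$, and $D_\mu=\mathrm{diag}(\mu)$.

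**Synchronization Problem.** We observe $C=qq^*+\sigma W$, where $q\in\mathbb U^n$ and $\sigma>0$. The matrix $W$ is Hermitian, with zero diagonal and independent standard quaternion normal entries above it. The MLE solves

$$\mathrm{OPT}=\max_{x\in\mathbb U^n}x^*Cx.\tag{Q-QP}$$

Uniqueness is always understood up to $x\mapsto x\omega$ with $\omega\in\mathbb U$. A point $x\in\mathbb U^n$ is a *second-order critical point* (SOCP) if $Cx=D_\mu x$ for some $\mu\in\mathbb R^n$, and $t^*(D_\mu-C)t\ge0$ whenever $\langle t_i,x_i\rangle=0$ for all $i$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, along any sequence $\sigma=\sigma_n$ in the stated range.

## 3. ALGORITHM

### 3.1. Semidefinite Relaxation

The relaxation of [1] is

$$\max\ \mathrm{Re\,tr}(CX)\quad\text{s.t.}\quad \mathrm{diag}(X)=\mathbf 1,\ X\succeq0.\tag{Q-SDP}$$

By strong duality, $xx^*$ is optimal exactly when $x$ is critical and $D_\mu-C\succeq0$. It is the only optimum if, in addition, this matrix has kernel $x\mathbb Q$.

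### 3.2. A Higher-Order Relaxation

We use the feasibility form of the moment hierarchy [17]. Consider real polynomials in the $4n$ coordinates of $y\in\mathbb Q^n$. Let $\mathcal C_d(\gamma)$ be the cone of polynomials

$$s_0+s_1\,(y^*Cy-\gamma)+\sum_ip_i\,(|y_i|^2-1),$$

where $s_0,s_1$ are sums of squares and each term has degree at most $d$. We optimize over $\gamma$ and linear functionals $\mathcal L$ on polynomials of degree at most $d$:

$$\max\ \gamma\quad\text{s.t.}\quad\mathcal L(1)=1,\quad\mathcal L\ge0\text{ on }\mathcal C_d(\gamma).\tag{Q-SOS}$$

For fixed $\gamma$, this is a semidefinite feasibility problem of size $n^{O(d)}$. Feasibility is monotone in $\gamma$, so the value can be located by bisection. Evaluation at an optimizer of (Q-QP) shows that the value is at least OPT.

The output is $X=\mathcal L(yy^*)$. This matrix is feasible for (Q-SDP) and has objective value at least $\gamma$.

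## 4. THEORETICAL ANALYSIS

### 4.1. Recovery Accuracy

For $t\ge0$, define

$$R(t)=\frac32\int_0^1e^{-2t^2u}du,\qquad M(t)=t\sqrt{\frac2\pi}\int_0^1\frac{(1-u)^{3/2}}{\sqrt u}e^{-2t^2u}du,$$

and let $\Lambda(t)=t/M(t)$. The function $R$ decreases and $\Lambda$ increases. Let $a_*=0.661\ldots$ solve $R(a_*)=1$, and put $c_*=1/\Lambda(a_*)=0.822\ldots$.

**Theorem 4.1.** *If $\sqrt n/\sigma\to\Lambda(a)$ for some $a>a_*$, then the optimizer $x$ of (Q-QP) satisfies $|q^*x|/n\to M(a)$ in probability.*

### 4.2. Tightness of the Semidefinite Relaxations

From now on, $\eta>0$ is fixed.

**Theorem 4.2.** *(i) If $\sigma^2\le(2-\eta)n/\log n$, then w.h.p. (Q-SDP) has the unique solution $xx^*$, where $x$ solves (Q-QP).*

*(ii) If $(2+\eta)n/\log n\le\sigma^2\le n/5$, then w.h.p. (Q-SDP) has no rank-one solution.*

The higher-order relaxation passes this threshold.

**Theorem 4.3.** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$ and $\sigma^2\le(8-\eta)n/\log n$, then w.h.p. (Q-SOS) has value OPT, and every optimal $\mathcal L$ satisfies $\mathcal L(yy^*)=xx^*$, where $x$ solves (Q-QP).*

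### 4.3. Optimality of Second-Order Critical Points

**Theorem 4.4.** *In each case below, w.h.p. (Q-QP) has a unique optimizer, and every SOCP $x$ satisfying the stated condition is that optimizer:*

*(i) $\sigma\le\sqrt n/4$, with no condition on $x$;*

*(ii) $\sigma^2\le n/5$ and $x^*Cx\ge q^*Cq$;*

*(iii) $\sigma\le(c_*-\eta)\sqrt n$ and $x^*Cx\ge\mathrm{OPT}-\delta n^2$, for a suitable $\delta=\delta(\eta)>0$.*

## 5. PROOFS

We first show that second-order critical points can be studied in a planted model with independent coordinates (Proposition 5.3). All four theorems are then derived from that model. The letter $c$ denotes positive constants that may change from line to line.

### 5.1. Preliminaries

After conjugating by $\mathrm{diag}(q)$, we may assume $q=\mathbf 1$. We add an independent real $N(0,1/2)$ diagonal to $W$, which shifts all objectives by a constant. Set

$$\lambda=\frac{\sqrt n}\sigma,\quad J=\frac W{\sqrt n},\quad A=\frac\lambda n\mathbf 1\mathbf 1^*+J,\quad F(x)=x^*Ax,\quad m(x)=\frac1n\sum_ix_i.$$

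The law of $J$ is invariant under quaternion unitary conjugation. Also, $\|J\|\le2+o(1)$ w.h.p. and $\mathbb P(\|J\|>3)\le2e^{-cn}$.

At a critical point, we now define $\mu$ by $Ax=D_\mu x$. Let $S=D_\mu-A$, $\Pi=I-xx^*/n$ and $p=\Pi\mathbf 1$. Then $F(x)-F(y)=y^*Sy$ on $\mathbb U^n$. Since $Sx=0$,

$$S=\Pi S_0\Pi,\qquad S_0=D_\mu-\tfrac\lambda npp^*-J.\tag{1}$$

Note that $|p_i|\le2$ and $\|p\|^2=n(1-|m|^2)\le\|\mathbf 1-x\|^2$.

For unit vectors $\zeta,\zeta'$, we have $\mathbb E(\zeta^*J\zeta-\zeta'^*J\zeta')^2=(1-|\zeta^*\zeta'|^2)/n\le\|\zeta-\zeta'\|^2/n$. The Sudakov–Fernique inequality [18] therefore gives

$$\mathbb E\sup_\zeta[\zeta^*J\zeta-f(\zeta)]\le\mathbb E\sup_\zeta[2n^{-1/2}\langle g',\zeta\rangle-f(\zeta)]\tag{2}$$

over any set of unit vectors and for any bounded $f$. Here $g'$ has independent standard quaternion normal entries. Both suprema have sub-Gaussian fluctuations of order $n^{-1/2}$.

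We also need some scalar facts. Writing negative powers as Laplace integrals gives

$$R(t)=\tfrac34\mathbb E|t+g|^{-2}\le\tfrac3{4t^2},\qquad M(t)=\mathbb E\,\widehat{t+g}.$$

The integral for $M$ shows that $M(t)\ge c\min(t,1)$, that $M(t)\ge1-3/(8t^2)$, and that $\Lambda'(t)\to1$ as $t\to\infty$. Hence $\Lambda'\ge c$ on $[1/4,\infty)$. With $b_a=\frac34\mathbb E|a+g|^{-1}$, integration by parts gives $\mathbb E|a+g|=aM(a)+b_a$.

The function $\Phi_\lambda(t)=2\mathbb E|t+g|-t^2/\lambda$ has derivative $2M(t)(1-\Lambda(t)/\lambda)$. Thus, if $\lambda=\Lambda(a)$ with $a\ge a_*$,

$$\Phi_\lambda(a)=aM(a)+2b_a,\qquad\Phi_\lambda(a)-\Phi_\lambda(t)\ge c(t-a)^2/\lambda\quad(t\ge0).\tag{3}$$

Finally, for $u,v\in\mathbb Q$ with $v\neq0$,

$$|\hat u-\hat v|\le2|u-v|/|v|,\qquad|u||v||\hat u-\hat v|^2\le|u-v|^2.\tag{4}$$

Fix $a_0\in(a_*,2/3]$, and call $x$ *aligned* if $\lambda|m(x)|\ge a_0$. Constants may depend on $a_0$.

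**Lemma 5.1.** *W.h.p., every SOCP satisfies $\lambda(1-|m|^2)\le9$, and is aligned if $\lambda\ge4$. If $\lambda^2\ge5$, then w.h.p. every $x$ with $F(x)\ge F(\mathbf 1)$ is aligned.*

*Proof.* For $e\in\{1,\mathbf i,\mathbf j,\mathbf k\}$, let $u^e_i=x_i\langle x_i,e\rangle$. The vectors $t^e=\mathbf 1e-u^e$ are tangent at $x$, and

$$\sum_et^et^{e*}=2\,\mathbf 1\mathbf 1^*+\sum_eu^eu^{e*}.$$

Let $\Sigma=n^{-1}\sum_ix_ix_i^\top\in\mathbb R^{4\times4}$. Summing the four second-order conditions gives

$$3F(x)\ge2F(\mathbf 1)+n\lambda\|\Sigma\|_F^2-n\|J\|.$$

Since $F(\mathbf 1)=n\lambda+o(n)$ w.h.p., we obtain $\lambda(2+\|\Sigma\|_F^2-3|m|^2)\le8+o(1)$. The first two claims follow from $\|\Sigma\|_F^2\ge|m|^4$ and $\|\Sigma\|_F^2\ge1/4$, respectively.

For the last claim, $F(x)\ge F(\mathbf 1)$ implies $\lambda^2|m|^2\ge\lambda(\lambda-2-o(1))>4/9$. ∎

### 5.2. A Determinant Bound

Put $\epsilon=n^{-2/5}$. Write $\det_+H=\det H$ if $H\succ0$, and $\det_+H=0$ otherwise. It is essential that the next bound loses only a constant factor.

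**Lemma 5.2.** *Fix $\rho_1<1$. Let $J_V$ be the compression of $J$ to a real subspace $V$ of dimension $N$. Let $B$ and $G_0\succ0$ be symmetric operators on $V$, with $\mathrm{tr}\,G_0^2\le4n\rho_1$ and $\|G_0\|\le1/\epsilon$. Then*

$$\|{\det}_+(B-J_V)\|_{L^2}\le O(1)\exp\Big(\mathrm{tr}(G_0B)-N-\log\det G_0-\frac{(\mathrm{tr}\,G_0)^2}{8n}\Big).$$

*Proof.* Let $\mathcal Q(X,Y)=\mathbb E\,\mathrm{tr}(XJ_VYJ_V)$. For unit vectors $u,v$, invariance gives

$$4n\,\mathbb E\langle u,Jv\rangle^2=1+2\langle u,v\rangle^2-|u^*v|^2.$$

The sum of $|u^*v|^2$ over a real orthonormal family of vectors $v$ is at most $4$. Diagonalizing $X,Y\succeq0$ therefore yields

$$|4n\mathcal Q(X,Y)-\mathrm{tr}X\,\mathrm{tr}Y|\le\min\{\mathrm{tr}X\,\mathrm{tr}Y,\ 4\|X\|_F\|Y\|_F\}.\tag{5}$$

Set $\bar\rho=2/(1-\rho_1)$ and

$$\Xi=\inf\{\mathrm{tr}\,G(B-J_V)-N-\log\det G:\ G\succ0,\ \mathrm{tr}\,G^2\le4n\bar\rho\}.$$

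From $\log s\le s-1$ we get $\det_+(B-J_V)\le e^\Xi$. In Frobenius norm, $J_V$ is a $\sqrt{2/n}$-Lipschitz function of standard Gaussian coordinates. Hence $\Xi$ is $O(1)$-Lipschitz, and $\|e^\Xi\|_{L^2}=O(e^{\mathbb E\Xi})$. It remains to bound $\mathbb E\Xi$.

Let $J_t$ be a matrix Brownian motion with $J_1=J_V$, and solve $dG=G\,dJ_t\,G$ from $G_0$. Let $T$ be the first time at which $t=1$, or $\varrho_t:=\mathrm{tr}\,G_t^2/(4n)=\bar\rho$, or $\|G_t\|=n^{0.45}$. Up to time $T$,

$$d\log\det G=\mathrm{tr}(G\,dJ_t)-\tfrac12\mathcal Q(G,G)\,dt$$

has bounded coefficients, so $G_T\succ0$.

We claim that $\mathbb P(T<1)=O(1/n)$. By (5) and log-convexity of moments, the drift of $\mathrm{tr}\,G^{40}$ is

$$20\sum_{j=0}^{38}\mathcal Q(G^{j+2},G^{40-j})=O(\mathrm{tr}\,G^{40}).$$

Thus $\mathbb E\,\mathrm{tr}\,G_T^{40}=O(n^{17})$, and $\mathbb P(\|G_T\|=n^{0.45})=O(1/n)$.

Again by (5), $\varrho$ has drift at most $\varrho^2+O(n^{-0.1})$. Its quadratic variation is $O(n^{-0.2})$. Outside an event of probability $O(e^{-cn^{0.1}})$, it follows that

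$$\varrho_t\le\rho_1+o(1)+\int_0^t\varrho_s^2\,ds\qquad(t\le T).$$

Then $\varrho_t\le\rho_1/(1-\rho_1)+o(1)<\bar\rho$, which proves the claim.

Now test $\Xi$ with $G_T$. We have $\mathbb EG_T=G_0$ and $\mathbb E\,\mathrm{tr}(G_TJ_1)=\mathbb E\int_0^T\mathcal Q(G,G)\,dt$. Consequently,

$$\mathbb E\Xi\le\mathrm{tr}(G_0B)-N-\log\det G_0-\tfrac12\mathbb E\int_0^T\mathcal Q(G,G)\,dt.$$

By (5), $\mathcal Q(G,G)\ge(\mathrm{tr}\,G)^2/(4n)-O(1)$, and $(\mathrm{tr}\,G)^2=O(n^2)$ up to time $T$. The claim and Jensen's inequality for $\mathrm{tr}\,G_{t\wedge T}$ show that the last expectation is at least $(\mathrm{tr}\,G_0)^2/(4n)-O(1)$. ∎

We apply the lemma on $V_x=\{t:\langle t_i,x_i\rangle=0\ \forall i,\ x^*t=0\}\cong\mathbf 1^\perp\otimes\mathbb R^3$. For fixed $x$ and $\mu$, let $H$ be the compression of (1) to $V_x$. Define

$$\beta(r)=\frac3{4n}\sum_ir_i^{-1},\qquad\rho(r)=\frac3{4n}\sum_ir_i^{-2}.$$

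Suppose that $r_i\ge\epsilon$, $\rho(r)\le\rho_1$, and $-\epsilon\le\mu_i\le b+r_i-\kappa/r_i$ for all $i$. Then

$$\|{\det}_+H\|_{L^2}\le O(1)\,e^{2nb^2-2n(b-\beta(r))^2-4n\kappa\rho(r)}\prod_ir_i^3.\tag{6}$$

To see this, put $w_i=1/r_i$ and $G_0=(D_w-ww^\top/\sum w_i)\otimes I_3$. This is the inverse of the compression of $D_r$, and $G_0\preceq D_w\otimes I_3$. Moreover,

$$\det G_0^{-1}=\Big(\frac{\sum w_i}n\prod r_i\Big)^3,\qquad\frac{(\mathrm{tr}\,G_0)^2}{8n}\ge2n\beta(r)^2-3,\qquad\mathrm{tr}(G_0B)\le3\sum w_i\mu_i+3.$$

The last bound uses $B\preceq D_\mu$ and $w_i\mu_i\ge-1$. Finally, $\sum w_i=O(n)$ and $3\sum(w_i\mu_i-1)\le4nb\beta(r)-4n\kappa\rho(r)$, which gives (6).

### 5.3. Transfer to a Planted Model

For $a>0$, define a law $\mathbb P_a$ of triples $(x,\mu,S)$ as follows. Take $g_1,\dots,g_n$, $J$ and $\xi\sim N(0,1)$ independent. Set

$$h_i=a+g_i,\quad r_i=|h_i|,\quad x_i=\hat h_i,\quad\mu_i=r_i+b,\quad b=\beta(r\vee\epsilon)+\frac\xi{2\sqrt n},$$

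and define $S$ by (1). Let $a_1=(a_*+a_0)/2$ and

$$\mathcal I=\{a\ge a_1:|\Lambda(a)-\lambda|\le\lambda n^{-1/2}\log n\}.$$

**Proposition 5.3.** *Let $a_0\le\lambda\le n$, and let $\mathcal E$ be a Borel set of triples that is invariant under $x\mapsto x\omega$. Then*

$$\mathbb P(\text{some aligned SOCP has }(x,\mu,S)\in\mathcal E)\le o(1)+O(\lambda^4\log n)\sup_{a\in\mathcal I}\mathbb P_a(\mathcal E)^{1/2}.$$

*Proof.* An SOCP has $\mu_i\ge J_{ii}$. Up to an event of probability $o(1)$, we may therefore count only points with $\min\mu_i\ge-\epsilon$ and $|x^*Jx|\le3n$.

**Step 1: Kac–Rice formula.** Fix $x$. The vector $v=Jx$ is independent of $\Pi J\Pi$. On the space $\{v:x^*v\in\mathbb R\}$ it has density $O(1)e^{n\bar v^2}\prod\varphi(v_i)$, where $\bar v=x^*v/n$.

On $\mathbb U^n/\mathbb U$, the gradient of $F/2$ is thus a nondegenerate Gaussian vector. So almost surely all critical points are nondegenerate, and the Kac–Rice formula applies [19]. The Hessian is $-H$, and each orbit has volume $2\pi^2n^{3/2}$. By Cauchy–Schwarz, the expected count is at most

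$$O(n^{-3/2})\iint e^{n\bar v^2}\prod_i\varphi(v_i)\ \|{\det}_+H\|_{L^2}\ \mathbb P(\mathcal E\mid x,\mu)^{1/2}\,d\mu\,dx.$$

Here $v_i=\mu_ix_i-\lambda m(x)$, and the domain is restricted as above.

For $b\in\mathbb R$,

$$-2\|v\|^2+n\bar v^2=-2\|v-bx\|^2-2nb^2+n(2b-\bar v)^2.$$

Average over $|b-\bar v/2|\le n^{-1/2}$ and put $s_i=\mu_i-b$, so that $s_i\ge-3$. Next, replace $\lambda m$ by an average over $a\in\mathbb Q$ with $|a-\lambda m|\le n^{-1/2}$. By Jensen's inequality this costs at most a factor $e^2$. The count is now at most

$$O(n)\int_{|a-\lambda m|\le n^{-1/2}}e^{-2nb^2}\prod_i\varphi(s_ix_i-a)\,\|{\det}_+H\|_{L^2}\,\mathbb P(\mathcal E\mid x,\mu)^{1/2}\,ds\,dx\,db\,da,\tag{7}$$

where $|b|\le2$ and $a_1\le|a|\le\lambda+1$. Choose constants $\max(R(a_1),0.9)=\rho'<\rho_0<\rho_1<1$.

**Step 2: the region $\rho(s\vee\epsilon)>\rho_1$ is negligible.** Let $u_\kappa(s)=(s+\sqrt{s^2+4\kappa})/2$, so that $s=u_\kappa-\kappa/u_\kappa$. Choose $\kappa$ such that $r=u_\kappa(s)\vee\epsilon$ has $\rho(r)=\rho_0$. Since $r_i\le(s_i\vee\epsilon)(1+\kappa/\epsilon^2)$, necessarily $\kappa\ge c\epsilon^2$. Apply (6), and round $\kappa$ up to a multiple of $1/n$ at the cost of a constant factor.

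The function $\phi(s)=\int_{\mathbb U}\varphi(sx-a)\,dx$ is even, and $s^3\phi(s)$ is the density of $|a+g|$. We claim that $\phi\le4$. For $s\ge0$, we have $|sx-a|^2\ge|a|^2$ on one hemisphere and $|sx-a|^2\ge|a|^2(1-\langle x,\hat a\rangle^2)$ on the other. Convexity of the exponential gives $\phi\le1+7e^{-2|a|^2}$, and $e^{-2a_*^2}<3/7$.

Direct computation gives, for $s\ge0$,

$$u_\kappa(s)^3+u_\kappa(-s)^3=\sqrt{(s^3+3\kappa s)^2+4\kappa^3}.$$

The excess of this function over $s^3+3\kappa s$ has integral $3\kappa^2/2$ on $(0,\infty)$, as the substitution $s=u-\kappa/u$ shows. Hence

$$\int_{\mathbb R}\phi(s)(u_\kappa(s)\vee\epsilon)^3ds\le1+4R(|a|)\kappa+6\kappa^2+O(\epsilon^3)\le e^{4\rho'\kappa}(1+O(\epsilon^3)).$$

Since $n\epsilon^3\to0$, the contribution of this region to (7) is

$$O(n^5)\sum_{j\ge cn^{1/5}}e^{-4(\rho_0-\rho')j}=o(1).$$

**Step 3: the remaining region.** Apply (6) with $\kappa=0$ and $r=s\vee\epsilon$. The factor $e^{-2n(b-\beta(r))^2}db$ is $O(n^{-1/2})$ times the law of $\beta(r)+\xi/(2\sqrt n)$.

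Each pair $(s_i,x_i)$ carries the measure $\varphi(sx-a)(s\vee\epsilon)^31_{s\ge-3}\,ds\,dx$. This is the law of $(|a+g|,\widehat{a+g})$ plus a positive measure of mass $O(\epsilon^3e^{-|a|^2})$. After normalization, $x_i$ has mean $M(|a|)\hat a+O(\epsilon^3)$.

If $|a|\notin\mathcal I$, the constraint $|a-\lambda m|\le n^{-1/2}$ forces $m$ to deviate from this mean by $cn^{-1/2}\log n$. By Hoeffding's inequality, these $a$ contribute $O(n^5e^{-c\log^2n})$.

The set $\{|a|\in\mathcal I\}$ has volume $O(\lambda^4n^{-1/2}\log n)$, and $|a|\ge c\lambda$ on it. There the excess measure contributes $O(\lambda^4e^{-c\lambda^2}n\epsilon^3\log n)=o(1)$. In what remains, rotate $a$ to the positive real axis and apply Jensen's inequality. ∎

Call a property *typical* if its $\mathbb P_a$-probability is $1-O(n^{-c})$ uniformly in $a\in\mathcal I$. For $\lambda^2\le\log n$, typical invariant properties of $(x,\mu,S)$ hold w.h.p. at every aligned SOCP. By Chebyshev's inequality, typically

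$$b=b_a+O(n^{-0.4}),\quad m=M(a)+O(n^{-0.4}),\quad\tfrac1n\textstyle\sum_i\mu_i=aM(a)+2b_a+O(n^{-0.4}).\tag{8}$$

### 5.4. Proof of Theorem 4.2

(i) Suppose $\frac18\log n\le\lambda^2\le n^2$. Then $a=\lambda(1+o(1))$ on $\mathcal I$, and (4) gives $\|p\|\le2\|g\|/a$. With $\mathbb P_a$-probability $1-O(e^{-cn})$,

$$\|J\|\le3,\quad b\ge-1,\quad\lambda\|p\|^2/n\le1,\quad\text{and hence}\quad S_0\succeq D_r-5I.\tag{9}$$

For $s\le6$, the density of $r_i$ at $s$ is

$$O\big(s^3e^{-2(a-6)^2}\big).\tag{10}$$

In the range of (i), it follows that $\mathbb P_a(\min r_i\le6)\le e^{-c\lambda^2}$. By Lemma 5.1 and Proposition 5.3, w.h.p. $S\succeq\Pi$ at every SOCP. This is the required certificate.

If $\lambda>n$, Lemma 5.1 gives $|\mu_i|\ge\lambda|m|-3\sqrt n\ge\lambda/2$. Since $\mu_i\ge-3$, we get $S_0\succeq(\lambda/2-12)I$, with the same conclusion.

(ii) Here $5\le\lambda^2\le(\frac12-c)\log n$. As $\Lambda(2)\le64/29<\sqrt5$, every $a\in\mathcal I$ satisfies $2\le a\le\lambda(1+o(1))$. We have $\mathbb P_a(r_1\le1/\log n)\ge n^{-1+c}$, so typically some $r_i\le1/\log n$.

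Let $e=\Pi e_i/\|\Pi e_i\|$, and let $w$ be the projection of $Je$ onto the orthogonal complement of $x\mathbb Q+e\mathbb Q$. Given $h$, the vector $w$ is Gaussian with covariance $I/(4n)$ on that complement. It is independent of the compression of $J$ to that complement.

Take $z=e+\alpha w$ with $\alpha=1/(\mathbb Er_1+b_a)$. By (8) and Chebyshev's inequality, typically

$$z^*Jz=2\alpha+O(n^{-1/4}),\qquad z^*D_\mu z=r_i+b_a+\alpha+O(n^{-1/4}).$$

From $b_a\le3/(4a)$ and $\mathbb Er_1\le\sqrt{a^2+1}$ we get $b_a\le0.98\alpha$ and $\alpha\ge c/\sqrt{\log n}$. Therefore

$$z^*Sz\le r_i-0.02\alpha+O(n^{-1/4})<0.$$

So w.h.p. no aligned SOCP has $S\succeq0$. Every global optimizer is an aligned SOCP by Lemma 5.1, and the claim follows. ∎

### 5.5. Proof of Theorem 4.3

In this subsection, an inequality between polynomials in $y$ means that the difference lies in $\mathcal C_d(\gamma)$, with $d$ bounded by an absolute constant. Such inequalities can be added. They can also be multiplied when their sides are nonnegative, because $\mathcal C_d\cdot\mathcal C_{d'}\subset\mathcal C_{d+d'}$. Cauchy–Schwarz and semidefinite matrix inequalities are sum-of-squares identities, so they are available too. The symbols $\lesssim$ and $\tilde O$ hide powers of $\log n$.

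**Lemma 5.4.** *Let $\sqrt n\le k\le n$, and let $Y\in\mathbb R^{n\times k}$ be centered Gaussian with covariance at most the identity. With probability $1-O(1/n)$, the polynomial relations $v_i=|\zeta_i|^2\le2$ and $\sum v_i\le V\le O(k)$, with $\zeta_i$ taking values in $\mathbb R^4$, imply*

$$\|Y^\top v\|^8\lesssim k^4\|v\|^8+nk^2V^6.$$

*Proof.* Adding and subtracting an independent Gaussian matrix writes $Y$ as the average of two matrices with i.i.d. $N(0,1)$ entries. So we may assume that $Y$ itself has this law.

Let $Y_i\in\mathbb R^k$ be its rows, and let $\Gamma$ be $YY^\top$ with the diagonal removed. With the required probability,

$$\|Y_i\|^2\le2k,\qquad\max|\Gamma_{ij}|\lesssim\sqrt k,\qquad\|\Gamma\|=O(n).$$

Thus $\|Y^\top v\|^8\lesssim k^4\|v\|^8+(v^\top\Gamma v)^4$. Let $N$ have blocks $\Gamma_{ij}\zeta_i\zeta_j^\top$. Two applications of Cauchy–Schwarz give

$$(v^\top\Gamma v)^4=(\zeta^\top N\zeta)^4\le\|\zeta\|^8\,\mathrm{tr}N^4\le V^4\,\mathrm{tr}(D_v\Gamma)^4.$$

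It suffices to prove $\mathrm{tr}(D_v\Gamma)^4\lesssim nk^2V^2$.

In this trace, terms with a repeated index contribute $\tilde O(k^2)V^3$. For distinct $i_1,\dots,i_4$, put

$$T_{i_1i_2i_3i_4}=\mathrm{tr}\prod_{l=1}^4(Y_{i_l}Y_{i_l}^\top-I).$$

Expanding this product shows that $\Gamma_{i_1i_2}\Gamma_{i_2i_3}\Gamma_{i_3i_4}\Gamma_{i_4i_1}$ equals $T_{i_1i_2i_3i_4}$, plus four triangles such as $\Gamma_{i_1i_2}\Gamma_{i_2i_3}\Gamma_{i_3i_1}$, plus a remainder $\tilde O(k)$. The remainder contributes $\tilde O(k)V^4$.

For a triangle, fix $i_1$ and $i_4$. The sum over $i_2,i_3$ is a quadratic form of a principal submatrix of $\Gamma$ in the vector $(v_i\Gamma_{i_1i})_i$. It is therefore $\tilde O(nk)\|v\|^2$. Since $\|v\|^2\le2V$, the triangles contribute $\tilde O(nk)V^3$.

View $T$ as a matrix with rows $(i_1,i_3)$ and columns $(i_2,i_4)$, equal to zero when indices repeat. Its contribution is at most $\|T\|\|v\|^4\le4\|T\|V^2$. We claim that $\|T\|\lesssim nk^2$.

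Each entry of $T$ is a sum of Wick products of eight entries of $Y$, indexed by the edges of a cycle $i_1j_1i_2j_2i_3j_3i_4j_4$ with $j_l\le k$. Write $Y=8^{-1/2}\sum_{l=1}^8Y^{(l)}$ with independent copies $Y^{(l)}$. Then $T=8^4\,\mathbb E[T'\mid Y]$, where $T'$ uses a different copy on each edge.

The iterated noncommutative Khintchine inequality [20] bounds $\mathbb E\|T'\|$ by $O(\log^4n)$ times the largest norm of a *flattening*. A flattening is the $0/1$ coefficient matrix obtained by appending the label of each edge to either the row index or the column index.

By the Schur test, the squared norm of a flattening is at most $n^4k^4$ divided by the product of the ranges of the vertices that appear on both sides. Each of the four paths $i_lj_li_{l+1}$ contains such a vertex. So these vertices include two $i$'s, or one $i$ and two $j$'s, or four $j$'s. The product is therefore at least $\min(n^2,nk^2,k^4)=n^2$.

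Hence $\mathbb E\|T\|\lesssim nk^2$. Gaussian hypercontractivity gives the same bound with probability $1-O(1/n)$. As $V\le O(k)$, all four contributions are $\tilde O(nk^2)V^2$. ∎

*Proof of Theorem 4.3.* For $\lambda^2\ge\log n$, apply Theorem 4.2(i) to $\mathcal L(yy^*)$. We may thus assume $(\frac18+\eta')\log n\le\lambda^2\le\log n$, with $\eta'\in(0,\frac14)$ fixed. We work under $\mathbb P_a$.

Put $k=\lceil n^{3/4-\eta'}\rceil$ and $K=\{i:r_i\le6\}$. By (10), the density of $r_i$ on $[0,6]$ is at most $s^3n^{-1/4-2\eta'+o(1)}$. After excluding $\min r_i<1/n$, Markov's inequality shows that typically

$$4|K|\le k,\qquad\sum_{i\in K}r_i^{-4}\le k,\qquad\text{and so}\quad\min r_i\ge k^{-1/4}.\tag{11}$$

We assume (9) and (11).

**Step 1: positivity on a subspace.** Decompose $\mathbb Q^n=\mathcal W\oplus\mathcal T\oplus\mathcal N$. Here $\mathcal W=\mathbb Q^K$, while $\mathcal T$ and $\mathcal N$ consist of the tangent and the radial directions at the sites outside $K$. By (9), $S_0\succeq I$ on $\mathcal T\oplus\mathcal N$. The off-diagonal blocks of $S_0$ have norm at most $4$.

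Let $\tilde r_i=r_i/2$ on $K$ and $\tilde r_i=r_i$ elsewhere. Let $Q$ be the compression of $D_{\tilde r}-\frac\lambda npp^*$ to $\mathcal W\oplus\mathcal T$. Since $\frac\lambda n\sum|p_i|^2/\tilde r_i\le\frac16+o(1)$, we have $Q\succeq D_{\tilde r}/2$. The difference $D_{\tilde r}-Q$ has real rank at most four, so

$$\frac{\mathrm{tr}\,Q^{-1}}{4n}=\beta(r)+O(k/n).$$

The left side is the expected maximum of $2n^{-1/2}\langle g',\zeta\rangle-\langle\zeta,Q\zeta\rangle$ over $\mathcal W\oplus\mathcal T$. Also, $b=\beta(r)+\xi/(2\sqrt n)$. Thus (2) and concentration show that typically

$$\zeta^*S_0\zeta\ge\tfrac12\sum_{i\in K}r_i|\zeta_i|^2-n^{-1/4}\|\zeta\|^2\qquad(\zeta\in\mathcal W\oplus\mathcal T).\tag{12}$$

**Step 2: eliminating $\mathcal T$.** Take the Schur complement of the $\mathcal T$ block of $S_0$. Its $\mathcal N$ block is at least $I$. The minimizing extension of $w\in\mathcal W$ to $\mathcal W\oplus\mathcal T$ has squared norm at most $17\|w\|^2$. So by (11) and (12), its $\mathcal W$ block is at least $D_r/4$.

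Consequently, for $u\in\mathbb Q^n$ with radial coordinates $\nu=(\langle x_i,u_i\rangle)_{i\notin K}$,

$$u^*S_0u\ge\tfrac14\sum_{i\in K}r_i|u_i|^2+\|\nu\|^2+2\langle\Theta^\top\nu,u_K\rangle.\tag{13}$$

Here $\Theta=B\,(S_0)_{K^c,K}$, where $B$ depends on $J$ only through $J_{K^c,K^c}$. When that block has norm at most $3$, we have $\|B\|\le5$. Given $h$, $\xi$ and that block, $\Theta$ is Gaussian. Its covariance is at most $O(1/n)I$, and its mean has norm $O(\lambda\sqrt{k/n})$.

**Step 3: polynomial inequalities.** Use the cone with $\gamma=x^*Cx$. Modulo the sphere constraints, its generating inequality is $y^*Sy\le0$, so it is determined by $S$. Define the polynomials

$$\omega=x^*y/n,\quad z=y-x\omega,\quad u=z\omega^*,\quad v_i=\tfrac12|z_i|^2,\quad V=\sum_iv_i,$$

$$U=\|u_K\|^2,\qquad Z=\sum_{i\in K}r_i|u_i|^2+\|\nu\|^2.$$

The sphere constraints give

$$|\omega|^2=1-2V/n,\qquad|u_i|^2\le|z_i|^2\le4,\qquad\nu_i=V/n-v_i.$$

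By (9), $0\ge y^*Sy=z^*S_0z\ge\|z\|^2-6\|z_K\|^2$. Hence $V\le3k$ and $|\omega|^2\ge1/2$. It follows that

$$V\le6U,\qquad U\le k^{1/4}Z,\qquad U^5\le4kZ^4.\tag{14}$$

For the last inequality, set $\alpha_i=|u_i|^2$ for $i\in K$, and use

$$\Big(\sum\alpha_i\Big)^5\le\Big(\sum r_i\alpha_i\Big)^4\sum r_i^{-4}\alpha_i.$$

After symmetrization this holds coefficient by coefficient, by the AM–GM inequality. So it is a valid polynomial inequality.

Apply Lemma 5.4 to the centered part of $\Theta$, rescaled and padded with zeros, and to $(v_i)_{i\notin K}$. The constant vector in $\nu$ is controlled by $\|\Theta^\top\mathbf 1\|^2\lesssim k$, which is typical. We obtain

$$\|\Theta^\top\nu\|^8\lesssim\Big(\frac kn\Big)^4\Big(\|\nu\|^2+\frac{V^2}n\Big)^4+\frac{k^2}{n^3}V^6\lesssim\Big(\frac kn\Big)^4Z^4+\frac{k^2}{n^3}U^6.$$

The second step uses $V^2/n\le18k^{5/4}Z/n\le Z$.

Since $u^*S_0u=|\omega|^2\,y^*Sy\le0$, inequality (13) gives $0\le Z\le-8\langle\Theta^\top\nu,u_K\rangle$. Raise this to the eighth power, then use Cauchy–Schwarz and (14):

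$$Z^8\lesssim U^4\|\Theta^\top\nu\|^8\lesssim\Big(\frac{k^5}{n^4}+\frac{k^4}{n^3}\Big)Z^8.$$

The coefficient is polynomially small, because $k=\lceil n^{3/4-\eta'}\rceil$. Therefore $Z^8\le0$. The derivation multiplies a bounded number of polynomials of bounded degree, so it takes place in an absolute degree $d_0$.

**Step 4: conclusion.** Let $\mathcal L(1)=1$, with $\mathcal L$ nonnegative on the cone. Then $\mathcal L(Z)^8\le\mathcal L(Z^8)\le0$. By (14), $\mathcal L(\|\Pi y\|^2)=2\mathcal L(V)=0$.

That this holds for every such $\mathcal L$ is an invariant semialgebraic property of $(x,S)$, and we have shown that it is typical. By Lemma 5.1 and Proposition 5.3, it holds w.h.p. at the optimizer $x$ of (Q-QP).

Any $\mathcal L$ feasible for some $\gamma\ge\mathrm{OPT}$ is also feasible for $\gamma=\mathrm{OPT}$. So $X=\mathcal L(yy^*)$ is positive semidefinite, has unit diagonal, and has range in $x\mathbb Q$. Hence $X=xx^*$ and $\gamma\le\mathrm{Re\,tr}(CX)=\mathrm{OPT}$. ∎

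### 5.6. Proofs of Theorems 4.1 and 4.4

**Lemma 5.5.** *For $\lambda^2\le\log n$, typically $y^*Sy\ge cn^{-0.3}\|\Pi y\|^2$ for all $y\in\mathbb U^n$.*

*Proof.* Put $\delta_n=n^{-0.3}$, $\lambda'=\Lambda(a)$, $\Phi=\Phi_{\lambda'}$ and $Q=D_r+b_aI-\frac{\lambda'}n\mathbf 1\mathbf 1^*$. By (8), $S$ is within $O(n^{-0.4})$ of $\Pi(Q-J)\Pi$.

If $\Pi y\neq0$, rotate $y$ so that $x^*y=n\tau$ with $\tau\in[0,1)$. Set $\theta=\sqrt{1-\tau^2}$ and $z=\Pi y=y-\tau x$, so that $\|z\|^2=n\theta^2$. Apply (2), given $h$, to the vectors $z/\|z\|$. By concentration of both suprema, it suffices to show that typically

$$\Delta(y):=\tfrac1n\big(z^*Qz-2\theta\langle g',z\rangle\big)\ge c\delta_n\theta^2\qquad\text{for all }y.$$

**Step 1: an identity.** Let $w=\lambda'm(z)$, so that $|w|\le\lambda'\theta$. Define

$$h_i'=\tau h_i+\theta g_i'+w,\qquad y_i'=\widehat{h_i'},\qquad\ell_i=\theta^2r_i+2\tau\langle h_i',x_i\rangle-2|h_i'|.$$

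Expanding the squares gives

$$\Delta(y)=b_a\theta^2+\frac{|w|^2}{\lambda'}+\frac1n\sum_i\ell_i+\frac1n\sum_i|h_i'|\,|y_i-y_i'|^2.$$

For fixed $(\tau,w)$, the variable $h_i'$ has the law of $a'+g$, where $a'=\tau a+w$. By (3),

$$b_a\theta^2+|w|^2/\lambda'+\mathbb E\ell_i=\Phi(a)-\Phi(|a'|)\ge0.$$

**Step 2: uniform averages.** Typically $\min r_i\ge2\delta_n$. With $L_i=\lambda'+r_i+|g_i'|$, we have $|h_i'-h_i|\le\theta L_i$. Also,

$$\ell_i=\theta^2r_i-2(1-\tau)\langle h_i',x_i\rangle-|h_i'||y_i'-x_i|^2.$$

By (4), on $\{r_i\ge2\delta_n\}$ each of

$$\theta^{-2}\ell_i,\qquad\theta^{-1}x_i^*(y_i'-x_i),\qquad\theta^{-2}|y_i'-x_i|^2,\qquad\theta^{-2}1\{|h_i'|\le\delta_n\}$$

is $O(L_i^2(1+r_i^{-2}))$. The first three obey this bound everywhere, so restricting them to $\{r_i\ge2\delta_n\}$ changes their means by only $n^{-0.6+o(1)}$. The restricted fourth has mean $o(1)$ by Hölder's inequality, since $\mathbb Er_i^{-3}=O(1)$ and $\mathbb P(|h_i'|\le\delta_n)=O(\delta_n^4)$.

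As $(\tau,w)$ varies, these restricted functions form semialgebraic families of bounded complexity, and hence of bounded VC dimension [22]. For such a family, the expected uniform deviation of the empirical mean is $O(n^{-1/2})$ times the $L^2$ norm of the envelope [21, Theorems 2.6.7 and 2.14.1]. That norm is polylogarithmic here.

So typically all four empirical means are uniformly within $n^{-0.4}$ of their expectations. With $\mathsf d=\|y-y'\|/\sqrt n$, this yields

$$\Delta(y)\ge\Phi(a)-\Phi(|a'|)+\delta_n\mathsf d^2-o(\delta_n\theta^2).$$

We are done unless $\Phi(a)-\Phi(|a'|)\le\delta_n\theta^2$. In that case (3) gives $|a'|=a+o(\theta)$, and it remains to prove $\mathsf d\ge c\theta$.

**Step 3: a contraction.** Let $\omega=\widehat{a'}$, and choose a copy of $\mathbb C$ in $\mathbb Q$ containing $\omega$. View $\mathbb Q$ as the right vector space $\mathbb C^2$. Expand $f(g)=\widehat{a+g}$ in complex Hermite polynomials, and let $\alpha_{jl}$ be the squared norm of its component of bidegree $(j,l)$. Then

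$$\sum\alpha_{jl}=1,\qquad\sum(j+l)\alpha_{jl}=\tfrac14\mathbb E\|\nabla f\|_F^2=R(a)\le R(a_1)<1.$$

For $s\in\mathbb C$ with $|s|\le1$, Mehler's formula shows that the complex part of $\mathbb Ef(g)^*f(gs+\sqrt{1-|s|^2}\,g')$ is $\psi(s)=\sum\alpha_{jl}s^j\bar s^l$. In particular, $|1-\psi(s)|\le R(a)|1-s|$.

Put $g_\tau=\tau g_i+\theta g_i'$. By (4), $y_i'$ is within $o(\theta)$ in $L^2$ of $\widehat{a\omega+g_\tau}=f(g_\tau\bar\omega)\omega$. Since $x^*y/n=\tau$, Step 2 gives

$$\mathsf d+o(\theta)\ge|\psi(\tau\bar\omega)-\tau\bar\omega|\ge(1-R(a))|1-\tau\bar\omega|\ge c|1-\omega|.$$

Again by (4), $\|\widehat{a\omega+g_\tau}-f(g_\tau)\|_{L^2}\le2|1-\omega|$. Moreover, $\|f(g_\tau)-x_i\|_{L^2}^2=2(1-\psi(\tau))\le2R(a)(1-\tau)$. The triangle inequality and Step 2 now give

$$\sqrt{2(1-\tau)}=\frac{\|y-x\|}{\sqrt n}\le O(\mathsf d)+\sqrt{2R(a)(1-\tau)}+o(\theta).$$

As $\sqrt{2(1-\tau)}\ge\theta$, we conclude that $\mathsf d\ge c\theta$. ∎

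*Proof of Theorems 4.1 and 4.4.* W.h.p., every aligned SOCP is the unique optimizer. This follows from Lemma 5.5 and Proposition 5.3 when $\lambda^2\le\log n$, and from the proof of Theorem 4.2(i) otherwise. Lemma 5.1 then gives parts (i) and (ii) of Theorem 4.4.

For (iii), it remains to treat $\lambda\in[\lambda_0,4]$, where $\lambda_0=1/(c_*-\eta)$. Choose $a_0$ with $\Lambda(a_0)<\lambda_0$, and let $a_\lambda=\Lambda^{-1}(\lambda)$.

By (8), (3) and Proposition 5.3, w.h.p. every aligned SOCP has

$$F/n=\Phi_\lambda(a_\lambda)+o(1),\qquad|m|=M(a_\lambda)+o(1).$$

For the other points, use (2) together with $\lambda|m|^2=2\langle w,m\rangle-|w|^2/\lambda$ at $w=\lambda m$. W.h.p., every point that is not aligned has

$$\frac Fn\le\mathbb E\sup_{|w|\le a_0}\Big[\frac2n\sum_i|w+g_i'|-\frac{|w|^2}\lambda\Big]+o(1)=\Phi_\lambda(a_0)+o(1).$$

The gap $\Phi_\lambda(a_\lambda)-\Phi_\lambda(a_0)$ is at least some $\delta_0>0$ on $[\lambda_0,4]$.

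For each $\lambda$, therefore, w.h.p. $\max F/n$ is either $\Phi_\lambda(a_\lambda)+o(1)$ or smaller than that by $\delta_0-o(1)$. The first alternative holds at $\lambda=4$ by Lemma 5.1. For fixed $J$, the function $\max F/n$ is $1$-Lipschitz in $\lambda$, and $\Phi_\lambda(a_\lambda)$ is continuous. So the first alternative propagates along a sufficiently fine finite grid to every $\lambda\in[\lambda_0,4]$.

It follows that all points with $F\ge\max F-\delta_0n/2$ are aligned. Since $\sigma\ge\sqrt n/4$ in this range, (iii) holds with $\delta=\delta_0/8$. In particular the optimizer is aligned, and the formula for $|m|$, which is valid for all bounded $\lambda\ge\lambda_0$, gives Theorem 4.1. ∎

## 6. CONCLUSION

For complete measurements with Gaussian noise, (Q-SDP) loses tightness at $\sigma^2\sim2n/\log n$. A relaxation of constant degree remains tight for $\sigma^2\le(8-\eta)n/\log n$, and all second-order critical points remain optimal for $\sigma\le\sqrt n/4$. The results are asymptotic, and we have not optimized $d_0$, so (Q-SOS) is not proposed as a practical solver.

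Two questions remain open. The computational lower bounds for sparse singular values in [15] suggest that no polynomial-time certificate improves the constant $8$. The predictions of [10, 11] suggest that $c_*$ is the exact limit in Theorem 4.4(iii). We prove neither converse.
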